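# From Gadgets to Cycles: A Short Proof of the Expressiveness Bounds for GNN-AK

Claude

*Autonomous unpublished manuscript*

## Abstract

GNN-AK (Zhao et al., 2022) updates each node by encoding the egonet around it, and its power is measured by an isomorphism test called Subgraph-1-WL. Zhao et al.'s expressiveness result has three parts. The test is strictly stronger than 1&2-WL. With a 3-WL encoder it separates some graphs that 3-WL cannot. For every $k\ge3$, it fails together with $k$-WL on some pair of graphs, provided the egonet radius is at most 4. The last part has the only long proof, which analyzes egonets inside Cai–Fürer–Immerman gadgets. We replace that analysis by a swap: take a pair of graphs on which $k$-WL fails, multiply one by two short cycles and the other by one long cycle, and then exchange their roles. The argument works for every radius. We also prove the existence of the starting pair directly, and one counting identity on that pair gives the 3-WL separation. All three parts are proved without any external theorem.

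## 1 Introduction

Graph neural networks (GNNs) are commonly compared through the graphs they can tell apart. Message passing is limited by the Weisfeiler–Leman test 1-WL (Xu et al., 2019; Morris et al., 2019), and the higher-order tests $k$-WL provide a scale for stronger models.

Zhao et al. (2022) place GNN-AK on this scale in their Theorems 2–4. The two positive results use separate examples, one regular and one strongly regular, together with a cited limitation of 3-WL. The negative result imports the theorem of Cai, Fürer and Immerman (1992; CFI) over cubic graphs with large separators. It then states three lemmas on the CFI gadget, cuts egonets into left and right halves, and matches the halves for radii up to 4. This work is needed because a single construction has to defeat two very different tests.

**Present Work.** We defeat the two tests separately. A test of bounded radius cannot tell a long cycle from two cycles of half the length, and $k$-WL cannot tell apart certain graphs $G$ and $H$. Swapping factors in a product turns these two failures into a common one, without examining any egonet of $G$ or $H$. The paper provides the following.

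- **A Simpler Upper Bound.** The swap replaces the gadget lemmas and the case analysis. It covers every radius and every number of iterations.
- **A Separation by Counting.** The comparison with 3-WL follows from one identity, which applies to every $k$.
- **Complete Proofs.** We assume neither the CFI theorem, nor facts about strongly regular graphs, nor any lemma of Zhao et al.

## 2 Related work

The individual ingredients are known. Papp and Wattenhofer (2022) compare egonet-based models with the WL hierarchy and show that each can succeed where the other fails, which does not give a pair on which both fail. Frasca et al. (2022) bound GNN-AK by 3-WL when its encoder is a message passing network, but this bound does not cover injective encoders. Our graphs $G,H$ are the CFI variant of Roberson (2022, Definition 3.1 and Lemma 3.2), which derives from Atserias et al. (2019). We take the base graph to be complete, as Morris et al. (2020) do. Yan et al. (2024) show that $k$-WL cannot detect $(k+1)$-cliques while subgraph GNNs with a $k$-WL backbone can count them, so our Lemma 2 and the idea of Theorem 2 appear there. Our proof of Lemma 2 is CFI's idea of moving a twist, expressed through the bijections of Hella (1996). That local algorithms cannot detect coverings goes back to Angluin (1980). Preservation of equivalences under unions and products is standard (see Seppelt, 2023), and Černý and Seppelt (2025) use sums of graph products to encode a conjunction of two equivalences. The proof of Theorem 1 in Appendix A.1 is folklore (compare Zhang and Li, 2021). What we add is the swap proof of Theorem 3, for which the only earlier proof we know is that of Zhao et al., and a self-contained route to the whole result.

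## 3 General Framework and Theory

Graphs are finite and simple and may carry node features; our examples carry none. Let $\mathcal N_t(v)$ be the set of nodes within distance $t$ of $v$. The *$t$-egonet* of $v$ in $X$ is the induced subgraph $X[\mathcal N_t(v)]$, rooted at $v$. We write $C_m$ for the $m$-cycle, $X+Y$ for disjoint union, and $2X$ for $X+X$. The Cartesian product $F\square X$ has nodes $(s,x)\in V(F)\times V(X)$, and two nodes are adjacent when they agree in one coordinate and are adjacent in the other. Its *layer* $s$ is $\{s\}\times V(X)$.

Two observations drive the proofs. **Insight 1: A root adds one node.** $k$-WL counts $k$-cliques, and a $k$-clique among the neighbors of a root completes a $(k+1)$-clique. **Insight 2: Failures multiply.** If one test cannot see the formal difference $G-H$ and another cannot see $2C_m-C_{2m}$, then neither should see their product. Our two graphs are the positive and negative terms of this product.

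### 3.1 From Tuples to Egonets

Each test below computes a sequence of colorings. It *distinguishes* two graphs if their color histograms differ in some round.

In 1-WL, $\chi^{(0)}(v)$ is the feature of $v$. The color $\chi^{(l+1)}(v)$ consists of $\chi^{(l)}(v)$ and the multiset of $\chi^{(l)}$ over the neighbors of $v$.

For $k\ge2$, $k$-WL colors $k$-tuples of nodes. The initial color of a tuple $\mathbf a$ records the features, equalities and adjacencies of its entries. Its next color consists of its current color and, for each position $j$, the multiset of current colors of $\mathbf a[j\leftarrow x]$ over all nodes $x$. This is the indexing used by Zhao et al.

**Definition 3.1 (Subgraph-1-WL).** Fix a radius $t\ge1$. Starting from the features $c^{(0)}$, set
$$c^{(l+1)}(v)=\mathrm{HASH}\big(X^{(l)}[\mathcal N_t(v)],\,v\big),$$
where $X^{(l)}$ is $X$ colored by $c^{(l)}$, and HASH is an isomorphism invariant of colored rooted graphs. HASH is *injective* if it separates all isomorphism types. It is *$k$-WL expressive* if it separates any two inputs that $k$-WL distinguishes with the roots ignored.

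**Definition 3.2 (Subgraph-1-WL$^*$).** This is the case where HASH runs 1-WL on the egonet and returns the histograms and the root's color. These are the subgraph and centroid encodings of GNN-AK.

### 3.2 Theory: Expressiveness Analysis

Theorems 1, 2 and 3 below contain Theorems 2, 3 and 4 of Zhao et al., respectively. All proofs are in the Appendix.

**Theorem 1.** *For every radius $t\ge1$, Subgraph-1-WL$^*$ is strictly more powerful than 1-WL and 2-WL.*

**Theorem 2.** *Let $k\ge2$, and let HASH be $k$-WL expressive. Then Subgraph-1-WL with radius 1 distinguishes a pair of graphs that $k$-WL does not.*

Zhao et al. prove these two statements at radius 1, the second with $k=3$. Appendix A.4 covers two other readings of their statements: Theorem 1 holds at radius 1 even if the root's color is discarded, and the case $k=3$ of Theorem 2 holds at every radius.

**Theorem 3.** *For every $k\ge2$ and $t\ge1$ there are non-isomorphic graphs $A,B$ that neither $k$-WL nor Subgraph-1-WL with radius at most $t$ distinguishes. This holds for every HASH, even if it is injective or changes between rounds.*

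**Corollary 3.1.** *For every $k\ge2$ and $t\ge1$, some non-isomorphic pair defeats $k$-WL as well as every GNN-AK and GNN-AK$^+$ that uses all $t$-egonets and a deterministic, permutation-equivariant base network.*

Indeed, a layer of either network at $v$ reads only $t$-egonets that contain $v$. It is therefore an invariant of the colored $2t$-egonet of $v$, and Theorem 3 applies with radius $2t$.

## 4 Concrete Realization

**Notation.** We certify that $k$-WL fails by exhibiting a family of partial maps. A *partial isomorphism* is an isomorphism between induced subgraphs. Write $X\equiv_k Y$ if there is a nonempty family $\mathcal W$ of partial isomorphisms from $X$ to $Y$, each defined on at most $k$ nodes, that is closed under restriction and satisfies:

> **(E)** If $\alpha\in\mathcal W$ is defined on fewer than $k$ nodes, then there is a bijection $f:V(X)\to V(Y)$ with $\alpha\cup\{x\mapsto f(x)\}\in\mathcal W$ for every $x$.

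Inverting all maps shows that $\equiv_k$ is symmetric.

**Lemma 1.** *Suppose $X\equiv_k Y$. Then:*

- *(a) $k$-WL does not distinguish $X$ and $Y$;*
- *(b) $F\square X\equiv_k F\square Y$ for every graph $F$;*
- *(c) $X+X'\equiv_k Y+Y'$ whenever $X'\equiv_k Y'$.*

**Realization of the starting pair.** Let $I=\{0,\dots,k\}$. Consider the graph whose nodes are the pairs $(i,S)$ with $i\in I$ and $S\subseteq I\setminus\{i\}$, and in which
$$(i,S)\sim(j,T)\quad\text{iff}\quad i\ne j\ \text{ and }\ (j\in S\Leftrightarrow i\in T).$$
We say that $(i,S)$ lies in *part* $i$. It proposes $S$ as the neighborhood of $i$ in a graph on $I$, and adjacent nodes make consistent proposals. Take the following induced subgraphs:

- $G$ keeps the nodes with $|S|$ even.
- $H_p$, for $p\in I$, keeps the nodes with $|S|$ odd in part $p$ and those with $|S|$ even in all other parts.

Set $H=H_0$.

**Lemma 2.** *For $k\ge2$, the graph $G$ has a $(k+1)$-clique, $H$ has none, and $G\equiv_k H$.*

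**Realization of the swap.** With $m=2t+2$, the graphs of Theorem 3 are
$$A=(2C_m\square G)+(C_{2m}\square H),\qquad B=(2C_m\square H)+(C_{2m}\square G).\tag{1}$$
One can turn $A$ into $B$ by exchanging $G$ and $H$, which $k$-WL does not notice. One can also do so by exchanging $2C_m$ and $C_{2m}$, which Subgraph-1-WL does not notice.

**Complexity Analysis.** The graphs $G$ and $H$ have $(k+1)2^{k-1}$ nodes each, and $A$ and $B$ have $4m$ times as many. Unlike the CFI graphs used by Zhao et al., our examples are disconnected and have size exponential in $k$. Their theorem places no condition on connectivity or size.

## 5 Conclusion

The expressiveness bounds for GNN-AK follow from one parity construction, a count of cliques, and the double cover of a cycle. The upper bound needs no knowledge of the local structure of the hard instances for $k$-WL, and its restriction to radius 4 can be dropped.

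## A Appendix

### A.1 Proof of Theorem 1

The egonet of $v$ contains all neighbors of $v$. Hence the root's 1-WL color in it determines $c^{(l)}(v)$ and the multiset of $c^{(l)}$ over the neighbors. By induction $c^{(l)}(v)$ determines $\chi^{(l)}(v)$, so Subgraph-1-WL$^*$ distinguishes every pair that 1-WL does.

The graphs $2C_3$ and $C_6$ are 2-regular on six nodes, so 1-WL does not distinguish them. Every egonet of $2C_3$ has three nodes and three edges, and no egonet of $C_6$ does. Since 1-WL determines both counts, Subgraph-1-WL$^*$ distinguishes the pair.

It remains to recall why 1-WL and 2-WL have the same power. By induction, the round-$l$ color of $(v,v)$ in 2-WL determines $\chi^{(l)}(v)$. Conversely, suppose two graphs have the same 1-WL histograms. Label each pair $(u,v)$ by $\chi^{(l)}(u)$, $\chi^{(l)}(v)$ and its type: equal, adjacent, or neither. The color $\chi^{(l+1)}(v)$ and the common histogram determine the multiset of $(\mathrm{type}(w,v),\chi^{(l)}(w))$ over all $w$. It follows that the labels have the same histogram in both graphs and, by induction on $l$, that they determine the round-$l$ colors of 2-WL. ∎

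### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal W$ witness $X\equiv_kY$.

(a) Call two $k$-tuples *matched* if a member of $\mathcal W$ maps the first to the second. Matched tuples have equal initial colors. Suppose $\alpha$ matches $\mathbf a$ with $\mathbf b$, and fix a position $j$. Apply (E) to the restriction of $\alpha$ to $\{a_i:i\neq j\}$. The resulting bijection $f$ matches $\mathbf a[j\leftarrow x]$ with $\mathbf b[j\leftarrow f(x)]$ for every $x$. By induction, matched tuples have equal colors in every round. Finally, applying (E) to one entry at a time, starting from the empty map, gives a bijection $V(X)^k\to V(Y)^k$ that pairs matched tuples.

(b) Use all maps $(s,x)\mapsto(s,\alpha(x))$ on at most $k$ nodes, where $\alpha\in\mathcal W$. These are partial isomorphisms. To extend one, restrict $\alpha$ to the second coordinates in use, obtain $f$ from (E), and take $\mathrm{id}\times f$.

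(c) Use all unions $\alpha\cup\alpha'$ on at most $k$ nodes, with one member from each family. To extend one, take the union of the two bijections given by (E). ∎

*Proof of Lemma 2.* The nodes $(i,\emptyset)$ form a $(k+1)$-clique in $G$. A $(k+1)$-clique in $H$ would contain one node $(i,S_i)$ from each part. The sets $S_i$ would then be the neighborhoods of a graph on $I$ with exactly one node of odd degree, which is impossible.

For $p\ne q$, let $\tau_{pq}$ send $(p,S)$ to $(p,S\triangle\{q\})$, send $(q,S)$ to $(q,S\triangle\{p\})$, and fix all other nodes. It negates both sides of the adjacency condition between parts $p$ and $q$, and leaves every other adjacency condition alone. It also flips the parities in these two parts, so it is an isomorphism $H_q\to H_p$.

Let $\mathcal W$ consist of the restrictions, to at most $k$ nodes outside part $p$, of part-preserving isomorphisms $\varphi:H_p\to H$, where $p$ ranges over $I$. This family is nonempty and closed under restriction. Its members are partial isomorphisms from $G$ to $H$, because $G$ and $H_p$ coincide outside part $p$.

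To check (E), let $\alpha$ be such a restriction of $\varphi$ to at most $k-1$ nodes. There are $k$ parts other than $p$, so the domain of $\alpha$ also avoids some part $q\neq p$. Hence $\alpha$ is also a restriction of $\psi=\varphi\circ\tau_{pq}:H_q\to H$. Define $f$ on $V(G)$ to be $\varphi$ outside part $p$ and $\psi$ on part $p$, where $G$ and $H_q$ have the same nodes. Then $f$ maps each part of $G$ bijectively onto the same part of $H$. The map $\alpha\cup\{x\mapsto f(x)\}$ lies in $\mathcal W$: this is witnessed by $\varphi$ if $x$ is outside part $p$, and by $\psi$ otherwise. ∎

### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By Lemmas 1 and 2, $k$-WL does not distinguish $G$ and $H$. Let $\kappa_j$ denote the number of $j$-cliques. A $k$-clique $Q$ lies in $\mathcal N_1(v)$ exactly when $v\in Q$ or $Q\cup\{v\}$ is a $(k+1)$-clique. Therefore every graph $X$ satisfies
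$$\sum_{v}\kappa_k\big(X[\mathcal N_1(v)]\big)=k\,\kappa_k(X)+(k+1)\,\kappa_{k+1}(X).\tag{2}$$
The initial histogram of $k$-WL determines $\kappa_k$. Hence $\kappa_k(G)=\kappa_k(H)$, and the histogram of $c^{(1)}$ determines the left side of (2). Since $\kappa_{k+1}(G)>0=\kappa_{k+1}(H)$, the histograms of $c^{(1)}$ on $G$ and $H$ differ. ∎

*Proof of Theorem 3.* Take $A$ and $B$ from (1).

**$k$-WL fails.** Since $G\equiv_kH$ and $H\equiv_kG$, Lemma 1(b) and (c) give $A\equiv_kB$. Now apply Lemma 1(a).

**Subgraph-1-WL fails.** For $X\in\{G,H\}$, consider the two-to-one map
$$\pi:C_{2m}\square X\to C_m\square X,\qquad \pi(s,x)=(s\bmod m,\;x).$$
In either graph, a walk of length at most $t$ from layer $s$ stays in layers $s-t,\dots,s+t$. Since $2t+1<m$, these indices induce a path in both cycles, so $\pi$ is an isomorphism between the subgraphs on these layers. Thus $\pi$ maps the rooted egonet of each node $v$ isomorphically onto that of $\pi(v)$.

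If $\pi$ preserves $c^{(l)}$, these isomorphisms preserve colors, so $\pi$ preserves $c^{(l+1)}$. By induction it preserves the colors of every round. Hence the histogram of $C_{2m}\square X$ is always twice that of $C_m\square X$, and so equals that of $2C_m\square X$. Histograms add over disjoint unions, so those of $A$ and $B$ agree.

**The graphs are not isomorphic.** All edges of a triangle in a Cartesian product change the same coordinate. Our cycles have no triangles, as $m\ge4$. So every $(k+1)$-clique of $A$ or $B$ lies in one layer, which by Lemma 2 is a copy of $G$. Let $g$ be the largest order of a component of $G$ containing a $(k+1)$-clique. The components of $C_n\square G$ are the products of $C_n$ with the components of $G$. Hence the largest component containing a $(k+1)$-clique has $mg$ nodes in $A$ and $2mg$ nodes in $B$. ∎

### A.4 Additional Variants

The proofs above do not depend on this subsection.

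**Theorem 1 at radius 1, without the root's color.** The example $2C_3,C_6$ used only histograms, so we need only show that 1-WL is still dominated. Work in the disjoint union of the two input graphs.

Call $u$ and $v$ *twins* if $\mathcal N_1(u)=\mathcal N_1(v)$, and let $U(v)=\{u:\mathcal N_1(u)\supseteq\mathcal N_1(v)\}$. The set $U(v)$ consists of the nodes of the egonet that are adjacent to all its other nodes. Hence $c^{(l+1)}(v)$ determines the multisets of $c^{(l)}$ on both $\mathcal N_1(v)$ and $U(v)$.

For $l\ge1$, the color $c^{(l)}$ determines the degree and is constant on twins. The twins of $v$, including $v$ itself, are the members of $U(v)$ of least degree. So $c^{(l+1)}(v)$ determines $c^{(l)}(v)$ for $l\geq 1$, and the partitions stabilize at some coloring $c$. The color $c(v)$ determines the multisets of $c$ on $\mathcal N_1(v)$ and $U(v)$. Through $c^{(1)}(v)$, it also determines the multiset of features on $U(v)$.

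Let $\mu_a(v)$ be the fraction of twins of $v$ with feature $a$. A union $Z$ of twin classes contains exactly $\sum_{u\in Z}\mu_a(u)$ nodes with feature $a$. Taking $Z=U(v)$, downward induction on degree shows that $c(v)$ determines $\mu_a(v)$.

Now put $\tilde c=(c,c^{(0)})$. Taking $Z=\mathcal N_1(v)$ and splitting it by the color $c$ shows that $c(v)$ determines the multiset of $\tilde c$ on $\mathcal N_1(v)$. Removing $v$ itself, $\tilde c(v)$ determines the multiset of $\tilde c$ over the neighbors. By induction it determines every $\chi^{(l)}(v)$. Taking $Z$ to be an entire input graph shows in the same way that the histogram of $c$ determines that of $\tilde c$, and hence all 1-WL histograms. ∎

**Theorem 2 for $k=3$ at radius $t\ge2$.** For $k=3$, each $X\in\{G,H\}$ has 16 nodes, and we claim that it has diameter at most 2. Given $(i,S)$ and $(j,T)$, choose $r\notin\{i,j\}$. If $i=j$, also require $r\notin S\triangle T$, which is possible because $S\triangle T$ is an even subset of a 3-element set. Adjacency of $(r,R)$ to both nodes prescribes only whether $i$ and $j$ belong to $R$, and does so consistently. A remaining index fixes the parity of $R$, giving a common neighbor.

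Let $m=2t+2$. By Lemma 1, 3-WL does not distinguish $C_m\square G$ and $C_m\square H$. The $t$-egonet of $(s,x)$ in $C_m\square X$ consists of $2t-3$ full layers, two copies of $X[\mathcal N_1(x)]$, and two single nodes in the outermost layers. Triangles lie within layers, so by (2) the triangle counts of all egonets sum to
$$m\big(16(2t-3)\,\kappa_3(X)+6\,\kappa_3(X)+8\,\kappa_4(X)\big).$$
The histogram of $c^{(1)}$ determines this sum, and the sum differs for $X=G$ and $X=H$. ∎
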